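# ONE STANDARD ERROR BELOW THE MEAN: THE ASYMPTOTIC MINIMAX BUDGET FOR LARGE-SCALE GOOD SELECTION AMONG NORMAL ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sample optimality in large-scale ranking and selection is usually proved under a fixed gap and a bound on the variances. We remove both conditions for $k$ independent normal alternatives. Consider all configurations in which the good alternatives carry a total squared standardized advantage of at least $s$, each contributing at most one. For fixed $\alpha$, with $s$ bounded away from zero and $k/s\to\infty$, we prove that the least budget guaranteeing good selection with probability $1-\alpha$ is
$$(1+o(1))\,\frac{\log(1/\alpha)}{\sqrt{2\pi e}}\;\frac ks\log\frac ks .$$
One procedure attains it without knowing $s$, $\alpha$, the tolerance or the variances. Its index is the sample mean *minus* one estimated standard error. This threshold is forced: when all alternatives are standard normal, every asymptotically minimax procedure samples at $z$-scores with the same limiting law, whose support begins exactly at one. We also bound the expected opportunity cost when the variances are comparable and the standardized range of the means is bounded.

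## 1 INTRODUCTION

In ranking and selection (R&S), simulation output is used to choose an alternative with a large mean from $k$ candidates. Fixed-precision procedures, which go back to Bechhofer (1954), sample until a guarantee is met. Fixed-budget procedures, such as that of Chen et al. (2000), divide a given number $N$ of observations among the alternatives. The usual criteria are the probability of correct selection (PCS), the probability of good selection (PGS) and the expected opportunity cost (EOC).

For large $k$, the main issue is how quickly $N$ has to grow. Hong et al. (2022) showed that linear growth is necessary and sufficient to keep the PCS away from zero, and procedures that achieve this are called sample optimal. Li et al. (2025a) used boundary-crossing times to prove sample optimality of the explore-first greedy (EFG) procedure. Huang et al. (2025) then asked how sample variances should enter such a procedure. Their enhanced upper confidence bound (EUCB) procedure adds one estimated standard error to each sample mean, and they left its PGS and EOC for future analysis.

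These guarantees assume bounded variances and a best mean that stays a fixed distance above the rest. A large problem may instead have many good alternatives, each only slightly better than the bulk. Li et al. (2025a) treat the PGS when the number of good alternatives is bounded, and Li et al. (2025b) treat the PCS for certain polynomially shrinking gaps.

The bandit literature gives the order of magnitude for the general case. Suppose that the variances are one and that $m$ alternatives lead the others by a small amount $d$. If $m$ and $d$ are known, a budget of order $k/(md^2)$ is needed at fixed confidence, and median elimination on a random subset attains it (Even-Dar et al. 2006; Chaudhuri and Kalyanakrishnan 2017). If they are unknown, the procedures of Jamieson et al. (2016), Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) come within logarithmic factors of this order, given a known bound on the noise. Aziz et al. (2018) and Pilliat (2025) study related adaptive procedures. In the different regime of vanishing error probability, Carpentier and Locatelli (2016) prove a logarithmic cost of adaptation for exact selection, and Gong and Sellke (2023) find a sharp constant for a fixed gap. To our knowledge, no earlier work determines what it costs, at a fixed confidence level, to know neither the number of good alternatives nor the size of their advantage.

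We determine this cost, including its constant, for normal alternatives with arbitrary unknown variances. The answer also settles how the variance should be used in this formulation: the standard error in the EUCB index has the right size, and it should be subtracted. Our results are as follows.

- A lower confidence bound (LCB) procedure satisfies an explicit asymptotic PGS bound, uniformly over all normal configurations and all tolerances (Theorem 1).
- For budgets $N\le k\log^2N$, no procedure improves this bound in the worst case, even if the variances are known (Theorem 2).
- The minimax budget is the one displayed in the abstract. In particular, a class of problems with fixed $s$ requires a budget of order $k\log k$. When all alternatives are standard normal, every procedure attaining this budget spends a fraction $be^{(1-b^2)/2}+o(1)$ of it at $z$-scores above $b$, for each $b\ge1$ (Theorem 3).
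- For comparable variances and a bounded standardized range of means, the PGS bound yields an EOC bound whose dependence on $N/\log N$ cannot be improved in order (Theorem 4).

Several tools come from earlier work. Using the lowest value of an index process as a boundary is the idea of Li et al. (2025a). Selection by sample size appears in Jamieson et al. (2014) and Li et al. (2025b). The critical role of the multiplier one for square-root boundaries goes back to Blackwell and Freedman (1964), Breiman (1967) and Shepp (1967). Our conditioned limit theorem is a self-normalized relative of those of Greenwood and Perkins (1983) and Denisov and Wachtel (2015). The lower bound uses scale-homogeneous test functions in the manner of Davis (1976).

Section 2 gives the formulation and the procedure. Section 3 contains the theorems and their proofs. Section 4 compares the procedure with EFG and EUCB, and Section 5 concludes.

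## 2 PROBLEM STATEMENT

Alternative $i\in\{1,\dots,k\}$ produces observations with distribution $\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$. All observations are independent. We write $\mu^*=\max_i\mu_i$ and allow ties. A procedure takes $N$ observations sequentially, may randomize, and selects an alternative $\hat i$. For a tolerance $\delta>0$, let
$$\mathrm{PGS}(\delta)=\Pr\{\mu_{\hat i}>\mu^*-\delta\},\qquad \mathrm{EOC}=\mathbb E[\mu^*-\mu_{\hat i}].$$
Define the standardized advantage of alternative $i$, and the total signal, by
$$d_i(\delta)=\frac{(\mu_i-\mu^*+\delta)^+}{\sigma_i},\qquad I(\delta)=\sum_{i=1}^k\min\{1,d_i(\delta)^2\}.$$

Two examples explain this quantity. If the best mean leads by at least $\delta$ and the variances are at most $\bar\sigma^2$, as in Huang et al. (2025), then $\mathrm{PGS}(\delta)=\mathrm{PCS}$ and $I(\delta)\ge\min\{1,\delta^2/\bar\sigma^2\}$. In a *two-level configuration* $(m,d)$, some $m$ alternatives have mean $d\le 1$, the others have mean zero, and all variances are one. Here $I(d)=md^2$, so $k/I(d)$ is the order of the budget needed when $m$ and $d$ are known.

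**Definition 1** The **minimax budget** $N^*(k,s,\alpha)$ is the least $N$ for which some procedure has $\mathrm{PGS}(\delta)\ge1-\alpha$ for every configuration and every $\delta$ with $I(\delta)\ge s$.

The LCB procedure is organized in *runs*. A run is a separate stream of observations from one alternative, and an alternative may have several runs. If the first $n\ge2$ observations of run $r$ have sample mean $\bar X_r(n)$ and sample variance $\hat S_r^2(n)$, with divisor $n-1$, its index is
$$L_r(n)=\bar X_r(n)-\sqrt{\hat S_r^2(n)/n}.$$

The number of runs is set by a boundary-crossing time. Under $\Pr_d$, let $Z_1,Z_2,\dots$ be independent $\mathcal N(d,1)$ variables. Put $W_n=\sum_{j\le n}Z_j$ and $Q_n=\sum_{j\le n}Z_j^2$. Since
$$\bar Z(n)^2-\frac{\hat S^2(n)}{n}=\frac{W_n^2-Q_n}{n(n-1)},$$
the index of this sequence first becomes nonpositive at
$$\tau=\inf\{n\ge2:W_n\le\sqrt{Q_n}\}.$$
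We use the notation
$$p(d)=\Pr\nolimits_d\{\tau=\infty\},\qquad a_N=\mathbb E_0[\tau\wedge N],\qquad\lambda=\log N,\qquad A_N=\sqrt{2\pi e}\,\frac N\lambda .$$
The number $a_N$ depends only on $N$ and can be tabulated in advance.

---

**Algorithm 1** Lower confidence bound (LCB) procedure

**Require:** the $k$ alternatives and the budget $N$.

Set $\eta=\lambda^{-1/16}$, $n_0=\lceil\lambda^{1/4}\rceil$, $k_0=\lfloor N\lambda^{-1/2}\rfloor$, $k_1=\lceil N\lambda^{-2}\rceil$ and $N'=N-n_0k_0$.

**Stage 1**

1. Draw $k_0$ candidates uniformly with replacement, and take $n_0$ observations for each.
2. Shortlist the $k_1$ candidates with the largest scores $\bar X-\frac34\eta\hat S$.

**Stage 2**

3. Open $M_0=\lfloor(1-\lambda^{-1/4})N'/a_N\rfloor$ runs, each on an independently and uniformly drawn alternative. Open $\lceil\lambda^{1/2}\rceil$ further runs on each shortlisted candidate.
4. Take two new observations in each run $r$, and set $n_r=2$.
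5. **While** $\sum_rn_r<N'$, add one observation to the run with the largest $L_r(n_r)$.

**Select** the alternative of a run $\hat r$ with the largest sample size.

---

Stage 1 uses a vanishing share of the budget. Its only purpose is to catch alternatives with a large standardized advantage. We write $M$ for the total number of runs, and we take $N$ large enough for all steps to be feasible.

## 3 ANALYSIS OF THE LOWER CONFIDENCE BOUND PROCEDURE

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, so that $1/\phi(1)=\sqrt{2\pi e}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1 Boundary-Crossing Times

The first lemma compares crossing times under different means.

**Lemma 1.** *Let $n\ge3$, $d\in\mathbb R$ and $z=|d|\sqrt n$. On $\{\tau=n\}$ we have $|W_n|\le\sqrt{Q_n}$, and*
$$\Pr\nolimits_d\{\tau=n\}\le e^{z-z^2/3}\Pr\nolimits_0\{\tau=n\}.$$

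*Proof.* On this event $W_{n-1}>0$, so $-\sqrt{Q_n}\le Z_n<W_n\le\sqrt{Q_n}$. The event depends only on the direction of $(Z_1,\dots,Z_n)$, so under $\Pr_0$ it is independent of $Q_n$. Hence
$$\Pr\nolimits_d\{\tau=n\}=\mathbb E_0[e^{dW_n-z^2/2};\tau=n]\le e^{-z^2/2}\,\mathbb E_0[e^{|d|\sqrt{Q_n}}]\Pr\nolimits_0\{\tau=n\}.$$
Gaussian concentration for the 1-Lipschitz function $\sqrt{Q_n}$ bounds the last expectation by $e^{z+d^2/2}$. Finally, $d^2/2\le z^2/6$. ∎

The next lemma is the source of the constant. It relates the cost of discarding a run whose mean lies on the boundary to the probability of keeping a run whose mean lies slightly above it.

**Lemma 2.** *There is a constant $\kappa\in(0,\infty)$ such that*
$$\lim_{n\to\infty}n\Pr\nolimits_0\{\tau>n\}=\kappa,\qquad \liminf_{d\downarrow0}\frac{p(d)}{d^2}\ge\sqrt{2\pi e}\,\kappa .$$
*In particular, $a_N\sim\kappa\lambda$.*

*Proof.* Let $u_n=\Pr_0\{\tau>n\}$, $Y_n=W_n/\sqrt n$ and $h(y)=(y^2-1)\mathbf 1\{y>1\}$.

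*Step 1: the Brownian problem.* For a Brownian motion $B$ and $T>1$, define
$$\mathcal P_Tf(y)=\mathbb E\big[f(B_T/\sqrt T);\ B_t>\sqrt t\text{ for all }t\in[1,T]\ \big|\ B_1=y\big].$$
By scaling, $\mathcal P_{TT'}=\mathcal P_T\mathcal P_{T'}$. Stopping the martingale $B_t^2-t$ gives $T\mathcal P_Th=h$. The reflection principle, applied to the constant boundary one, gives $\mathcal P_21(y)\le(y-1)^+\le h(y)/2$. Therefore, for bounded $f$ and $T=2,4,8,\dots$,
$$|T\mathcal P_Tf|\le\|f\|_\infty\,h. \tag{1}$$

In logarithmic time, $B_t/\sqrt t$ is an Ornstein–Uhlenbeck process, reversible with respect to $\phi$. Thus $\mathcal P_2$ has a symmetric, strictly positive kernel on $L^2((1,\infty),\phi)$. This kernel is dominated by the Gaussian kernel $q(y,y')$ of the process without killing. The function $y\mapsto\int q(y,y')^2\phi(y')\,dy'$ is locally bounded and $\phi$-integrable, so $\mathcal P_2$ is compact.

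By the Perron–Frobenius theorem, the top eigenvalue of such an operator is simple and has a positive eigenfunction (Reed and Simon 1978, Theorem XIII.43). The positive eigenfunction $h$ cannot be orthogonal to it, so the top eigenvalue is $1/2$. The spectrum is nonnegative because $\mathcal P_2=\mathcal P_{\sqrt2}^2$. Consequently, as $T=2^j\to\infty$,
$$T\mathcal P_Tf\to\frac{\langle f,h\rangle}{\langle h,h\rangle}\,h \tag{2}$$
in $L^2((1,\infty),\phi)$. Applying $2\mathcal P_2$ once more and using the Cauchy–Schwarz inequality shows that (2) also holds locally uniformly.

*Step 2: approximation.* Let $\mathcal E_n=\{|Q_n/n-1|\le n^{-1/4}\}$. The probability $\Pr_0(\mathcal E_n^c)$ decays faster than every power of $n$. Fix $T>1$, $y_0$ and a bounded continuous $f$, and let $n'/n\to T$. Uniformly on $\{\tau>n,\ Y_n\le y_0\}\cap\mathcal E_n$,
$$\mathbb E_0[f(Y_{n'});\tau>n'\mid Z_1,\dots,Z_n]=\mathcal P_Tf(Y_n)+o(1). \tag{3}$$
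To see this, take any sequence of such starting states with $Y_n\to y$. By Donsker's theorem and the law of large numbers, $(W_{\lfloor nt\rfloor}/\sqrt n,\ Q_{\lfloor nt\rfloor}/n)_{t\ge1}$ converges weakly to $(B_t,t)_{t\ge1}$ with $B_1=y$. Almost surely $\min_{1\le t\le T}(B_t-\sqrt t)\ne0$, also when $y=1$. Both sides of (3) therefore converge to $\mathcal P_Tf(y)$, and compactness gives uniformity.

*Step 3: the order of $u_n$.* The process $D_n=W_n^2-Q_n$ is a $\Pr_0$-martingale, because $D_{n+1}-D_n=2W_nZ_{n+1}$. For $n\ge2$ it is positive on $\{\tau>n\}$. Put $g_n=\mathbb E_0[D_n;\tau>n]$. When $3\le\tau<\infty$, Lemma 1 gives
$$0\le-D_\tau\le2W_{\tau-1}|Z_\tau|\le4\sqrt{Q_\tau}\,|Z_\tau|\le4\sqrt\tau\max_{j\le\tau}Z_j^2 .$$
Optional stopping yields $g_{n'}-g_n=\mathbb E_0[-D_\tau;n<\tau\le n']$, so $g_n$ is nondecreasing. For $n'=2n$, the contribution of the event $\{-D_\tau>n^{3/4}\}$ decays faster than every power of $n$. Hence, for large $n$,
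$$g_{2n}\le g_n+n^{-1/4}(nu_n+1). \tag{4}$$

On $\{\tau>n\}$ we have
$$|h(Y_n)-D_n/n|\le|Q_n/n-1|. \tag{5}$$
On $\{\tau>n\}\cap\mathcal E_n$, the conditional probability of $\{\tau>2n\}$ is at most $h(Y_n)/2+o(1)$. This follows from (3) when $Y_n\le2$, and is trivial when $Y_n>2$. Together with (5), it gives, for large $n$,
$$2nu_{2n}\le g_n+\tfrac12nu_n+1. \tag{6}$$

Let $w_j=\max\{2^ju_{2^j},\,2g_{2^j}+2\}$. By (4) and (6), $w_{j+1}\le(1+3\cdot2^{-j/4})w_j$ for large $j$, so $w_j$ is bounded. It follows that $u_n\le C/n$ and that $g_n$ increases to a limit $g\in(0,\infty)$.

*Step 4: the surviving paths.* Define measures on $[0,\infty)$ by $\nu_n(f)=n\mathbb E_0[f(Y_n);\tau>n]$. Their masses are bounded. Splitting (5) according to $\mathcal E_n$ shows that $\nu_n(h)\to g$. In particular, $\mathbb E_0[W_n^2;\tau>n]\le\nu_n(h+1)\le C$. Hence
$$\nu_n(y^4)\le\frac1n\mathbb E_0[W_{n\wedge\tau}^4]=\frac1n\sum_{j=0}^{n-1}\mathbb E_0[6W_j^2+3;\tau>j]\le C. \tag{7}$$

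Fix a bounded continuous $f$ and $T=2^j$, and let $n=\lfloor n'/T\rfloor$. By (3) and (7), $\nu_{n'}(f)-\nu_n(T\mathcal P_Tf)\to0$ as $n'\to\infty$. By (1), (2) and (7),
$$\sup_n\Big|\nu_n(T\mathcal P_Tf)-\frac{\langle f,h\rangle}{\langle h,h\rangle}\nu_n(h)\Big|\to0\quad\text{as }j\to\infty.$$
Thus $\nu_n(f)\to g\langle f,h\rangle/\langle h,h\rangle$. Since $\langle1,h\rangle=\phi(1)$, the first claim holds with $\kappa=g\phi(1)/\langle h,h\rangle$. Moreover, $\nu_n$ converges weakly to the measure with density $\kappa h\phi/\phi(1)$.

*Step 5: a small positive mean.* Fix $t>0$ and let $n=\lceil t/d^2\rceil$. A change of measure gives $\Pr_d\{\tau>n\}=n^{-1}\nu_n(e^{d\sqrt n\,y-nd^2/2})$. Truncating the integrand and using Step 4, we obtain
$$\liminf_{d\downarrow0}\frac{\Pr_d\{\tau>n\}}{d^2}\ge\frac{\kappa}{\phi(1)}\cdot\frac1t\int_1^\infty(y^2-1)\phi(y-\sqrt t)\,dy .$$
The right side tends to $\kappa/\phi(1)$ as $t\to\infty$. By Lemma 1, $\Pr_d\{n<\tau<\infty\}\le e^{3/4}u_n\le Cd^2/t$. Subtracting and letting $t\to\infty$ proves the second claim. ∎

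Adding a constant to the observations adds the same constant to the index. So $p$ is nondecreasing, and $p(d)=0$ for $d\le0$. We next show that a run which is eventually discarded costs at most a constant more than a run on the boundary, whatever its mean.

**Lemma 3.** *Let $\widetilde{\Pr}_d$ and $\widetilde{\mathbb E}_d$ denote conditioning on $\{\tau<\infty\}$. For all $d\in\mathbb R$ and $T>0$,*
$$\widetilde{\mathbb E}_d[\tau\wedge N]\le a_N+C,\qquad \widetilde{\Pr}_d\{\tau>\max(T,2)\}\le\frac CTe^{-d^2T/7},\qquad\widetilde{\mathbb E}_d[(\tau\wedge T)^2]\le CT .$$

*Proof.* For $0<d\le1$ and $n=\lceil d^{-2}\rceil$, the Cauchy–Schwarz inequality gives $p(d)\le\Pr_d\{\tau>n\}\le e^{nd^2/2}\sqrt{u_n}\le Cd$. Also $1-p(d)\ge\Phi(-d)$, because $Z_1\le0$ forces $\tau=2$. Together these imply $1-p(d)\ge e^{-C|d|-d^2/2}$ for every $d$. By Lemma 1, for $n\ge3$ and $z=|d|\sqrt n$,
$$\widetilde{\Pr}_d\{\tau=n\}\le e^{Cz-z^2/6}\Pr\nolimits_0\{\tau=n\}.$$

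The exponential factor is at most $C'e^{-z^2/7}$ for an absolute constant $C'$. Since $\Pr_0\{\tau>T\}\le C/T$, the second bound follows, and integrating it gives the third.

After enlarging $C'$, the same factor is also at most $1+C'z\mathbf 1\{z\le C'\}$. Hence, for $d\ne0$,
$$\widetilde{\mathbb E}_d[\tau\wedge N]\le2+a_N+C'|d|\,\mathbb E_0[\tau^{3/2};\tau\le(C'/d)^2].$$
The last term is bounded, because $\mathbb E_0[\tau^{3/2};\tau\le T]\le C\sqrt T$. The case $d=0$ is immediate. ∎

### 3.2 The PGS of the LCB Procedure

For the analysis, extend every run to an infinite sequence. Let $i(r)$ be the alternative of run $r$, and define
$$\ell_r=\inf_{n\ge2}L_r(n),\qquad\Theta=\max_r\ell_r .$$
Almost surely $L_r(n)\to\mu_{i(r)}$, and by Lemma 2 the index falls below $\mu_{i(r)}$ at some time. So the infimum is attained, is smaller than $\mu_{i(r)}$, and has no atoms. In particular, a unique run $r^*$ attains $\Theta$. Given the assignment of runs to alternatives, the $\ell_r$ are independent, with
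$$\Pr\{\ell_r>\theta\}=p\big((\mu_{i(r)}-\theta)/\sigma_{i(r)}\big). \tag{8}$$

**Lemma 4.** *Let $\bar\sigma=\max_i\sigma_i$. For all $N$ above an absolute constant, and for every assignment of runs,*
$$\Pr\{\mu_{\hat i}\le\Theta\}\le C\lambda^{-3/4},\qquad\mathbb E(\Theta-\mu_{\hat i})^+\le C\lambda^{-1/4}\bar\sigma/\sqrt M .$$

*Proof.* Let $\Gamma=N\lambda^{-1/4}/4$. By Lemma 2, $M\sim M_0\sim N/(\kappa\lambda)$, and for large $N$,
$$M(a_N+C)\le(1-\lambda^{-1/4})N'+O(N\lambda^{-1/2})\le N'-2\Gamma. \tag{9}$$

For $r\ne r^*$, let $\tau_r=\inf\{n\ge2:L_r(n)<\Theta\}$. The index of $r^*$ never falls below $\Theta$, so the final sample sizes satisfy $n_r\le\tau_r$.

Condition on $r^*$ and on its whole sequence. The other runs are then independent, each conditioned on $\ell_r<\Theta$. Thus $\tau_r$ has the law of $\tau$ under $\widetilde{\Pr}_d$ with $d=(\mu_{i(r)}-\Theta)/\sigma_{i(r)}$.

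Let $0<T\le\Gamma$. If $n_{\hat r}\le T$, then every run has at most $T$ observations, so $\sum_{r\ne r^*}(\tau_r\wedge T)\ge N'-\Gamma$. By Lemma 3, (9) and Chebyshev's inequality,
$$\Pr\{n_{\hat r}\le T\}\le CMT/\Gamma^2. \tag{10}$$
If $\hat r\ne r^*$ and $n_{\hat r}>\Gamma$, then some $\tau_r$ exceeds $\Gamma$, which has probability at most $CM/\Gamma$. With (10), this gives $\Pr\{\hat r\ne r^*\}\le CM/\Gamma\le C\lambda^{-3/4}$. The first claim follows because $\mu_{i(r^*)}>\Theta$.

Now let $u\ge1$ and $T=Mu^{-3/2}\le\Gamma$. Note that $n_{\hat r}\ge N'/M>2$. Suppose that $\Theta-\mu_{\hat i}\ge u\bar\sigma/\sqrt M$. Then either $n_{\hat r}\le T$, or some run with $d\le-u/\sqrt M$ has $\tau_r>\max(T,2)$. By (10) and Lemma 3, the probability of this is at most
$$Cu^{-3/2}+Cu^{3/2}e^{-\sqrt u/7}\le C'u^{-3/2}.$$
The second claim follows from $\int_0^\infty\min\{\lambda^{-3/4},u^{-3/2}\}\,du=3\lambda^{-1/4}$. ∎

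**Lemma 5.** *Fix $C_0\ge1$, and let $x(\delta)=(A_N/k)\sum_i\min\{C_0^2,d_i(\delta)^2\}$. There are $c_0\in(0,1)$ and $\varepsilon_N\to0$, depending only on $C_0$, such that for large $N$,*
$$\Pr\{\Theta\le\mu^*-\delta\}\le\min\{e^{-x(\delta)}+\varepsilon_N,\ e^{-2c_0x(\delta)}\}.$$

*Proof.* Write $\theta=\mu^*-\delta$ and $d_i=d_i(\delta)$. Applying (8) to the $M_0$ uniformly assigned runs gives
$$\Pr\{\Theta\le\theta\}\le\exp\Big(-\frac{M_0}k\sum_ip(d_i)\Big). \tag{11}$$
By Lemma 2 and monotonicity, $p(d)/d^2$ is bounded away from zero on $(0,C_0]$. This proves the second bound. For the first, let $f$ be the fraction of alternatives with $d_i\ge\eta$.

*Case 1: $f<\lambda^{3/4}/N$.* These alternatives contribute $O(\lambda^{-1/4})$ to $x(\delta)$. For the others, Lemma 2 gives $M_0p(d_i)\ge(1-o(1))A_Nd_i^2$ uniformly. So (11) is at most $\exp\{-(1-o(1))x(\delta)+o(1)\}$. This is at most $e^{-x(\delta)}+o(1)$, uniformly in $x(\delta)\ge0$.

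*Case 2: $f\ge\lambda^{3/4}/N$.* Call a Stage 1 candidate with parameters $(\mu,\sigma)$ *accurate* if its score lies in $[\mu-\eta\sigma,\ \mu-\eta\sigma/2]$. This holds whenever $|\bar X-\mu|\le\eta\sigma/8$ and $|\hat S/\sigma-1|\le1/6$. By normal and chi-squared tail bounds, a candidate is inaccurate with probability at most $Ce^{-c\eta^2n_0}\le Ce^{-c\lambda^{1/8}}$.

Each of the following events therefore has probability $1-o(1)$.

- Some candidate has $d_i\ge\eta$, because $k_0f\to\infty$.
- The first such candidate is accurate, so its score is at least $\theta$.
- Fewer than $k_1$ candidates are inaccurate, by Markov's inequality and $k_0/k_1\le\lambda^{3/2}$.

Suppose that all three occur. If that first candidate is not shortlisted, then all shortlisted scores are at least $\theta$, and one of them is accurate. In either case, the shortlist contains an alternative with $d_i\ge\eta/2$. By (8), the probability that all its runs have $\ell_r\le\theta$ is at most $\exp\{-\lambda^{1/2}p(\eta/2)\}\le e^{-c\lambda^{3/8}}$. Hence $\Pr\{\Theta\le\theta\}=o(1)$. ∎

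Lemma 4, together with Lemma 5 for $C_0=1$, proves the following guarantee.

**Theorem 1** There is a sequence $\varepsilon_N\to0$ such that, for every $k$, every normal configuration and every $\delta>0$, the LCB procedure satisfies
$$1-\mathrm{PGS}(\delta)\le\exp\Big(-\sqrt{2\pi e}\,\frac{N}{\log N}\,\frac{I(\delta)}k\Big)+\varepsilon_N .$$

The variances of the alternatives that are not good play no part in this bound. They may grow with $k$ at any rate.

### 3.3 A Lower Bound for All Procedures

Fix an arbitrary procedure with budget $N$. In this subsection, $\Pr_{\mathbf 0}$ and $\mathbb E_{\mathbf 0}$ refer to the configuration in which all alternatives are $\mathcal N(0,1)$. Let $n_i$ and $S_i$ be the final sample size and sample sum of alternative $i$. For $f\ge0$, define
$$\omega(f)=\frac1N\,\mathbb E_{\mathbf 0}\sum_{i:\,n_i>0}n_i\,f(S_i/\sqrt{n_i}).$$

Choose one of the $N$ sampling steps uniformly at random. Let $n^\circ$ and $S^\circ$ be the size and sum of the earlier sample from the alternative observed at that step. With independent $U\sim\mathrm{Uniform}(0,1)$ and $Z\sim\mathcal N(0,1)$, define the smoothed $z$-score
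$$Y^\circ=\frac{S^\circ+\sqrt U\,Z}{\sqrt{n^\circ+U}} .$$

For $b\ge1$, let $v_b(y)=0$ when $y\le b$, and otherwise let
$$v_b(y)=(y-b)^2+b\int_b^y(y-u)^2e^{(u^2-b^2)/2}\,du .$$
For $y>b$ we have $v_b'''(y)=2be^{(y^2-b^2)/2}$. Hence, as $y\to\infty$,
$$v_b(y)\sim2be^{-b^2/2}\,y^{-3}e^{y^2/2},\qquad v_b'(y)=O(y^{-2}e^{y^2/2}). \tag{12}$$

The following identity ties the evidence a procedure holds at the end to the places where it spent its budget.

**Lemma 6.** *For every procedure and every $b\ge1$, $\ \omega(v_b)=\Pr_{\mathbf 0}\{Y^\circ>b\}$.*

*Proof.* The function $v_b$ has a locally Lipschitz derivative. For $y\ne b$,
$$\tfrac12v_b''(y)-\tfrac y2v_b'(y)+v_b(y)=\mathbf 1\{y>b\}. \tag{13}$$
Indeed, at $b+$ the left side has value one and derivative zero, and its second derivative $(v_b''''-yv_b''')/2$ vanishes for $y>b$.

Put $V(w,t)=t\,v_b(w/\sqrt t)$ and $V(0,0)=0$. By (13), $V_t+\frac12V_{ww}=\mathbf 1\{w>b\sqrt t\}$ almost everywhere. For $n\ge1$, differentiate $\mathbb EV(w+\sqrt uZ,n+u)$ with respect to $u\in(0,1)$ and use Gaussian integration by parts. Both operations are justified, since $V$ and its derivatives are at most $\exp\{Z^2/4+O(1+|Z|)\}$ at these arguments. Integrating over $u$ gives
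$$\mathbb EV(w+Z,n+1)-V(w,n)=\Pr\{w+\sqrt UZ>b\sqrt{n+U}\}.$$
The same formula holds for $n=w=0$: integrate (13) against $\phi$, and use $v_b'\phi\to0$ from (12). Summing over the $N$ steps proves the lemma. ∎

Fix $x>0$ and let $\mathcal D=[\lambda^2/\sqrt N,\ 1/\lambda]$. For $d\in\mathcal D$, consider a random configuration with unit variances. Independently, each alternative has mean $d$ with probability
$$\rho=\frac{x}{A_Nd^2},$$
and mean zero otherwise. Let $F(d)$ be the overall probability of selecting an alternative with mean zero.

**Lemma 7.** *For fixed $x>0$ and $y_0$, uniformly over $k$ and over procedures, as $N\to\infty$,*
$$\inf_{d\in\mathcal D}\log\frac1{F(d)}\le x\,\omega\big(v_1\mathbf 1_{(y_0,\infty)}\big)+o(1).$$

*Proof.* Uniformly on $\mathcal D$, we have $\rho=O(\lambda^{-3})$ and $N\rho d^2=O(\lambda)$. Let $\Lambda_i=e^{dS_i-n_id^2/2}$ and $\xi_i=\rho(\Lambda_i-1)$. Changing measure and summing over the possible sets of good alternatives gives
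$$F(d)=(1-\rho)\,\mathbb E_{\mathbf 0}\prod_{i\ne\hat i}(1+\xi_i).$$
Optional stopping gives $\mathbb E_{\mathbf 0}\xi_i=0$ and $\mathbb E_{\mathbf 0}\sum_i(\Lambda_i-1-\log\Lambda_i)=Nd^2/2$. Let $\psi(\xi)=\xi-\log(1+\xi)$. For $\rho\le1/2$, Jensen's inequality yields
$$\log\frac1{F(d)}\le2\rho+\mathbb E_{\mathbf 0}\Big[\xi_{\hat i}+\sum_{i\ne\hat i}\psi(\xi_i)\Big].$$

Fix $K\ge e$. If $\Lambda_i>K$, then both $\xi_i$ and $\psi(\xi_i)$ are at most $\rho\Lambda_i$. If $\Lambda_i\le K$, then $\xi_i\le K\rho$ and
$$\psi(\xi_i)\le\xi_i^2\le2K\rho^2(\Lambda_i-1-\log\Lambda_i).$$
Therefore
$$\log\frac1{F(d)}\le\rho\,\mathbb E_{\mathbf 0}\sum_i\Lambda_i\mathbf 1\{\Lambda_i>K\}+(K+2)\rho+KN\rho^2d^2. \tag{14}$$
The last two terms are $o(1)$ uniformly on $\mathcal D$.

We average (14) with $\log d$ uniformly distributed over its range, which has length $\lambda/2-3\log\lambda$. Substituting $z=d\sqrt{n_i}$ in the $i$th term and extending the integral to $(0,\infty)$ gives
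$$\inf_{d\in\mathcal D}\log\frac1{F(d)}\le(1+o(1))\frac{2x}{\sqrt{2\pi e}}\,\omega(G_K)+o(1), \tag{15}$$
where
$$G_K(y)=\int_0^\infty z^{-3}e^{zy-z^2/2}\,\mathbf 1\{zy-z^2/2>\log K\}\,dz .$$

The function $G_K$ vanishes for $y\le\sqrt{2\log K}$. For larger $y$, its integrand vanishes unless $z>1/y$. By (12), as $y\to\infty$,
$$G_K(y)\le e^{y^2/2}\int_{1/y}^\infty z^{-3}e^{-(z-y)^2/2}dz\sim\sqrt{2\pi}\,y^{-3}e^{y^2/2}\sim\frac{\sqrt{2\pi e}}2\,v_1(y).$$
Given $\varepsilon>0$, we may thus choose $K$ so that $G_K\le(1+\varepsilon)\frac{\sqrt{2\pi e}}2v_1\mathbf 1_{(y_0,\infty)}$ everywhere. Insert this in (15). Since $\omega(v_1)\le1$ by Lemma 6 and $\varepsilon$ is arbitrary, the claim follows. ∎

**Theorem 2** Fix $x>0$, and let $N\to\infty$ with $N\le k\log^2N$. For every sequence of procedures, there are two-level configurations $(m,d)$ such that
$$\sqrt{2\pi e}\,\frac N{\log N}\,\frac{I(d)}k\to x\qquad\text{and}\qquad1-\mathrm{PGS}(d)\ge e^{-x}-o(1).$$

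*Proof.* Lemmas 6 and 7 provide $d\in\mathcal D$ with $F(d)\ge e^{-x}-o(1)$. The number $m$ of alternatives with mean $d$ is binomial, with mean $k\rho\ge x\lambda/\sqrt{2\pi e}\to\infty$. By Chebyshev's inequality, uniformly on $\mathcal D$ and with probability $1-o(1)$,
$$\big|A_Nmd^2/k-x\big|\le\lambda^{-1/3}. \tag{16}$$
Some realization satisfying (16) therefore has error probability at least $e^{-x}-o(1)$. ∎

This bound applies even to procedures that are told the variances and the mean of the inferior alternatives.

### 3.4 The Minimax Budget and the Form of Optimal Procedures

**Theorem 3** Fix $\alpha\in(0,1)$. Let $s=s_k$ satisfy $\inf_ks_k>0$ and $k/s\to\infty$.

(a) The minimax budget satisfies
$$N^*(k,s,\alpha)\sim\frac{\log(1/\alpha)}{\sqrt{2\pi e}}\;\frac ks\log\frac ks,$$
and the LCB procedure meets the guarantee of Definition 1 with a budget of $(1+o(1))N^*$.

(b) Take any sequence of procedures that meets this guarantee with $N\sim N^*$. When all alternatives are $\mathcal N(0,1)$, the $z$-score of the alternative sampled at a uniformly chosen step satisfies
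$$\Pr\nolimits_{\mathbf 0}\{n^\circ\ge1,\ S^\circ/\sqrt{n^\circ}>b\}\to b\,e^{(1-b^2)/2}\qquad\text{for every }b\ge1.$$

*Proof.* Let $H=k/s$ and $x_0=\log(1/\alpha)$. If $N\sim\gamma x_0H\log H/\sqrt{2\pi e}$ for a fixed $\gamma>0$, then $A_N\sim\gamma x_0H$. Moreover, $N\le k\log^2N$ for large $k$, because $H=O(k)$.

(a) For $\gamma>1$, Theorem 1 bounds the error probability by $\alpha^\gamma+o(1)<\alpha$ whenever $I(\delta)\ge s$. For $\gamma<1$, apply Theorem 2 with $x\in(\gamma x_0,x_0)$. For large $k$, it gives a configuration with $I(d)\ge s$ and error probability above $\alpha$. Smaller budgets cannot do better, since a procedure may ignore observations.

(b) Fix $x>x_0$. By (16), the random configuration has $I(d)\ge s$ with probability $1-o(1)$. So $F(d)\le\alpha+o(1)$ uniformly on $\mathcal D$. Lemma 7 then gives $\liminf\omega(v_1\mathbf 1_{(y_0,\infty)})\ge x_0/x$. Let $x\downarrow x_0$ and recall that $\omega(v_1)\le1$. For every $y_0$, we obtain
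$$\omega(v_1\mathbf 1_{(y_0,\infty)})\to1,\qquad\omega(v_1\mathbf 1_{(-\infty,y_0]})\to0 .$$
The ratio $v_b/v_1$ is bounded on $(1,\infty)$, and by (12) it tends to $be^{(1-b^2)/2}$ at infinity. Lemma 6 therefore gives
$$\Pr\nolimits_{\mathbf 0}\{Y^\circ>b\}=\omega(v_b)\to be^{(1-b^2)/2}.$$
The limit is the tail of a continuous distribution on $[1,\infty)$.

It remains to remove the smoothing. We have $\Phi(1)\Pr_{\mathbf 0}\{n^\circ=0\}\le\Pr_{\mathbf 0}\{Y^\circ\le1\}\to0$. Also, $N\Pr_{\mathbf 0}\{n^\circ=j\}$ is the expected number of alternatives with more than $j$ observations, so it is nonincreasing in $j$. Hence $n^\circ\to\infty$ in probability, and $S^\circ/\sqrt{n^\circ}-Y^\circ\to0$ in probability. ∎

Part (b) fixes the threshold from both sides. In the tied configuration, an optimal procedure spends a vanishing fraction of its budget on alternatives less than one standard error above the common mean. It also spends a positive fraction at $z$-scores in $(1,1+\varepsilon)$, for every $\varepsilon>0$. No index structure was assumed in reaching this conclusion.

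### 3.5 The Expected Opportunity Cost

The EOC depends on the size of an error as well as its probability, so here we restrict the scales.

**Assumption 1.** *For a fixed $C_0\ge1$, both $\max_i\sigma_i$ and $\mu^*-\min_i\mu_i$ are at most $C_0\min_i\sigma_i$.*

This assumption requires no gap, and it holds in all four test configurations of Huang et al. (2025). For $A>0$, define
$$R(A)=\int_0^\infty\exp\Big(-\frac Ak\sum_{i=1}^kd_i(\delta)^2\Big)\,d\delta .$$

**Theorem 4** (a) As $N\to\infty$, uniformly over $k$ and over configurations satisfying Assumption 1, the LCB procedure has
$$\mathrm{EOC}\le(1+o(1))\,R\big(\sqrt{2\pi e}\,N/\log N\big).$$

(b) Fix $\gamma>0$, and let $N\to\infty$ with $N\le k\log^2N$. For every sequence of procedures, there are configurations satisfying Assumption 1 on which
$$\mathrm{EOC}\ge\Big(\sqrt{2\gamma/(\pi e)}-o(1)\Big)R(\gamma A_N).$$
For these budgets, therefore, no procedure satisfies (a), even up to a constant factor, with $N/\log N$ replaced by a sequence of larger order.

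*Proof.* (a) Let $\bar\delta=\mu^*-\min_i\mu_i$. Then
$$\mathrm{EOC}\le\int_0^{\bar\delta}\Pr\{\Theta\le\mu^*-\delta\}\,d\delta+\mathbb E(\Theta-\mu_{\hat i})^+ .$$
For $\delta\le\bar\delta$, every $d_i(\delta)$ is at most $C_0$. Lemma 5 bounds the integrand by $e^{-x(\delta)}+\sqrt{\varepsilon_N}\,e^{-c_0x(\delta)}$. So the integral is at most $R(A_N)+\sqrt{\varepsilon_N}R(c_0A_N)$. Since $d_i(t\delta)\ge t\,d_i(\delta)$ for $t\ge1$, a change of variable gives $R(c_0A_N)\le c_0^{-1/2}R(A_N)$.

Next, $d_i(\delta)\le\delta/\min_j\sigma_j$ implies $R(A_N)\ge\frac12\sqrt{\pi/A_N}\,\min_j\sigma_j$. As $M$ and $A_N$ have the same order, Lemma 4 shows that $\mathbb E(\Theta-\mu_{\hat i})^+=o(R(A_N))$.

(b) Take the configurations of Theorem 2 with $x=1/2$. They have $\mathrm{EOC}\ge(e^{-1/2}-o(1))d$. Keeping only the $m$ best alternatives in the sum that defines $R$ gives $R(\gamma A_N)\le(1+o(1))\,d\sqrt{\pi/(2\gamma)}$. The last statement follows because $R$ is decreasing and $\gamma$ is arbitrary. ∎

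## 4 COMPARISON WITH THE EFG AND EUCB PROCEDURES

Our comparison is analytical, and we report no simulations. EFG and EUCB first take $n_0$ observations from each alternative. They then repeatedly sample the alternative with the largest index $U_i$, which is $\bar X_i$ for EFG and $\bar X_i+\hat S_i/\sqrt{n_i}$ for EUCB. Both select the largest final sample mean.

**Proposition 1** Let $N=ck$, with $c$ and $n_0$ fixed. On two-level configurations with $m/k\to0$ and $d\log k\to0$, both EFG and EUCB have $\mathrm{PGS}(d)\to0$.

*Proof.* For $\zeta>0$, let $\tau_i=\inf\{n\ge n_0:U_i(n)<\zeta\}$. This is at least the corresponding crossing time of $\bar X_i(n)$. For an alternative with mean zero, the latter time increases, as $\zeta\downarrow0$, to the first $n\ge n_0$ at which a driftless random walk is nonpositive. That limit has infinite mean. We can therefore fix $\zeta$ so that $\mathbb E\tau_i>c$ for these alternatives. By the law of large numbers, $\sum_i\tau_i>N$ with probability $1-o(1)$.

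On this event, the indices are never all below $\zeta$, so no alternative is sampled beyond $\tau_i$. Once $d\le\zeta/2$, normal and chi-squared tail bounds show that $\Pr\{\tau_i>n\}\le\Pr\{U_i(n)\ge\zeta\}$ decays exponentially in $n$. By union bounds, with probability $1-o(1)$, all final sample sizes and all final sample sums $S_i$ are $O(\log k)$. Hence $e^{dS_i}\le2$ for every $i$, with probability $1-o(1)$.

Take a good alternative $i$, and let $\Pr'$ denote the law obtained by lowering its mean to zero. By a change of measure and symmetry,
$$\Pr\{\hat i=i,\ e^{dS_i}\le2\}\le2\Pr{}'\{\hat i=i\}\le\frac2{k-m+1}.$$
Summing over the $m$ good alternatives completes the proof. ∎

For example, take $m=\lceil k^{3/4}\rceil$ and $d=k^{-1/8}$. EFG and EUCB then fail at every linear budget. By Theorem 1, the LCB procedure has $\mathrm{PGS}(d)\to1$ with only $\lceil\sqrt k\log^2k\rceil$ observations. This example lies outside the fixed-gap setting of the earlier guarantees and does not contradict them.

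In the fixed-gap setting, Algorithm 1 alone is not sample optimal, because it examines only $o(k)$ alternatives when $N=ck$. The two kinds of guarantee can be combined. Give a fixed share of the budget to any sample-optimal procedure, run Algorithm 1 on the rest, and add the first procedure's selection to the shortlist. Lemmas 4 and 5 are unaffected, so Theorem 1 holds for the remaining budget. Under a fixed gap and bounded variances, the last step of Lemma 5 and Lemma 4 show that a correct first selection is retained with probability $1-o(1)$. The combined procedure is therefore also sample optimal.

## 5 CONCLUSION

For independent normal alternatives, we have found the asymptotic minimax budget for good selection at a fixed confidence level when the gap, the number of good alternatives and the variances are all unknown. The budget carries one unavoidable logarithmic factor, with constant $1/\sqrt{2\pi e}$. Subtracting one estimated standard error from the sample mean attains it, and in the tied configuration every optimal procedure samples according to the same one-standard-error law.

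The results have three limitations. First, the error terms decay slowly and the tuning constants were chosen for the proofs, so performance at practical budgets needs separate study. Second, optimality is minimax over the classes $\{I(\delta)\ge s\}$, and smaller budgets may suffice when most inferior alternatives lie far below the good ones. Third, Theorem 4 identifies the order $N/\log N$ for the EOC but not the best constant. It would also be useful to go beyond normal observations, since the martingale $W_n^2-Q_n$ behind Lemma 2 exists for every centered distribution with finite variance.
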